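\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\PA}{\mathrm{PA}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}
\begin{frontmatter}
\title{On the Locality of the Posterior History in Preferential Attachment
Networks with Random Initial Degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We study the history of an affine preferential attachment network with random
initial degrees, given one undirected and unlabelled snapshot. For every affine
parameter and every initial degree distribution of finite variance, we prove
that the posterior is asymptotically local: what the whole network tells about
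the birth time or initial degree of a typical vertex can be read, to any fixed
accuracy, from a neighbourhood of fixed radius. The Bayes risk can therefore be
approached in linear time, even with unknown parameters. We also evaluate the
sum over all histories up to a factor $e^{o(n)}$, and show that the snapshot is
close to a uniformly random graph with the same neighbourhoods.
\end{abstract}
\end{frontmatter}

\section{Introduction and Notations}

The \emph{preferential attachment} (PA) model \cite{BA} explains the present
shape of a network by its past. Vertices arrive one at a time and connect to
existing vertices, choosing a vertex of degree $k$ with probability proportional
to $k+\delta$. In the model with \emph{random initial degrees} \cite{DEHH} the
vertex arriving at time $t$ brings $m_t$ edges, where $m_1,m_2,\ldots$ are
independent with a common distribution $r$. A vertex can then owe a high degree
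to a large endowment, to an early birth, or to luck.

Usually the past is not recorded, and one sees only a \emph{snapshot}: the
undirected graph at time $n$, without birth times. Gao and van der Vaart
\cite{GV} developed likelihood inference for $\delta$ when the history is
observed, and showed that the snapshot is sufficient if the $m_t$ are constant.
For random $m_t$ they pointed out that the likelihood has to be summed over all
possible histories. They regarded this as computationally daunting, left it
without a theoretical analysis, and turned to a quasi-likelihood. The same sum
stands in the way of any optimal inference about the past. It is needed to say
how old a vertex is, or whether it was born rich or became rich.

The difficulty is that random initial degrees hide the directions of the edges.
If $m_t=m$, these can be recovered by repeatedly removing the vertices of degree
$m$. If instead $m_t$ takes the values $2$ and $7$, say, then the sum runs over
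orderings in which every vertex has exactly two or exactly seven earlier
neighbours. This is a constraint satisfaction problem with a planted solution,
on a sparse graph with many cycles. In problems of this kind the posterior may
depend on global features of the data. For instance, in block models with many
groups there is a range of parameters where recovery is possible, while belief
propagation fails and no efficient method is known \cite{DKMZ,BMNN}.

In this paper we prove that nothing of the sort happens in the PA model,
whatever the values of $\delta$ and $r$. Write $G_n$ for the snapshot, $o$ for a
random vertex, and $h$ for a bounded function of the birth times near $o$. Our
main result, Theorem~\ref{thm:local}, states that
\[
\lim_{R\to\infty}\limsup_{n\to\infty}\E\bigl|\E[h\mid G_n,o]-\hat h_R\bigr|^2=0,
\]
where $\hat h_R$ is an explicit function of the ball of radius $R$ around $o$,
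computed by belief propagation. The same is true jointly for several vertices.
Hence birth times, initial degrees and the order of pairs of vertices can be
estimated with nearly the Bayes risk, in bounded time per query
(Corollary~\ref{cor:bayes}).

Two further results describe the law of the snapshot. Theorem~\ref{thm:info}
shows that the marginal likelihood equals the likelihood of the true history
times $e^{-\kappa n+o(n)}$. Here $\kappa$ is the Kullback--Leibler divergence
between the limiting neighbourhoods of the newest vertex and of a typical
vertex. Theorem~\ref{thm:rewire} shows that, after changing an arbitrarily small
fraction of its edges, the snapshot is a \emph{uniformly} random graph given its
neighbourhoods of a fixed depth. In this sense growth leaves only local traces.

Earlier rigorous work on the history concerns mostly trees or constant initial
degrees. On trees the posterior can be computed or sampled exactly
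\cite{CSY,CX}. For constant initial degree, peeling gives a partial order
\cite{SMGS}, and the entropy of the snapshot is known to leading order
$n\log n$ \cite{LMS}. Cantwell and Moore \cite{CM} proposed belief propagation
as an approximation when the directions of the edges are observed. For a related
model with cycles and without directions, Young et al.\ \cite{Young} approximate
the posterior mean by sequential Monte Carlo. We know of no earlier proof that an
efficient method is Bayes optimal when the directions are hidden. Zuev et al.\
\cite{ZPK} relate ``soft'' versions of the PA and configuration models, and ask
whether the usual versions are connected; Theorem~\ref{thm:rewire} gives such a
connection. Its rewired graph is a variant of the null model of \cite{NeSt}.

Optimality of belief propagation is often proved by showing that a recursion on
a tree has a unique fixed point, as for the block model with two groups
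\cite{MNS,YP}. We do not analyse a recursion. Instead we bound the mutual
information between snapshot and history from two sides. Counting graphs with
given neighbourhoods, as Bordenave and Caputo \cite{BC} do, gives an upper
bound. Revealing the vertices from the newest to the oldest gives a lower bound.
On the limiting tree of \cite{BBCS,GHHR}, the two bounds can differ only if a
positive amount of information appears at a single instant of this revealing
process. That jumps account for the gap between local and optimal inference is
the idea of the Maxwell construction in coding theory \cite{MMU}. What we add is
a form of it that needs no regularity (Lemma~\ref{lem:diag}), and the
observation that a growing network cannot have jumps: deleting the newest
vertices leaves a smaller copy of the same model, so that all instants are alike.

Our results are of first order. They give no rate in $R$, and they do not settle
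the $\sqrt n$-efficiency of estimators of $\delta$ based on a snapshot.

Section~\ref{sec:lik} derives the likelihood and Section~\ref{sec:tree}
describes the limiting tree. Section~\ref{sec:ineq} contains the key inequality,
which Section~\ref{sec:info} applies to the finite network.
Section~\ref{sec:local} proves the locality of the posterior,
Section~\ref{sec:bayes} deduces the optimal estimators, and
Section~\ref{sec:rewire} treats rewiring. We write $H$, $I$ and $\KL$ for
entropy, mutual information and Kullback--Leibler divergence, and $Pf$ for
$\int f\,dP$. A \emph{local function} of a graph with distinguished vertices is
a bounded function of the isomorphism class of their neighbourhood of some fixed
radius. For a sequence of numbers we put
$\|x_n\|=\limsup_N N^{-1}\sum_{n\le N}|x_n|$.

\section{The Snapshot and its Likelihood}\label{sec:lik}

Let $m_1,m_2,\ldots$ be independent positive integers with $\Pb(m_t=k)=r_k$,
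mean $\mu$ and finite variance. Let $m_*$ be their smallest possible value, fix
$\delta>-m_*$, and put
\[
\lambda=2\mu+\delta,\qquad \theta=\lambda/\mu,\qquad
\chi=1-1/\theta=(\mu+\delta)/\lambda .
\]
The network $\PA_1$ has vertices $v_0,v_1$, joined by $m_1$ edges. For $t\ge2$
the vertex $v_t$ sends $m_t$ edges, one after the other, to
$\{v_0,\ldots,v_{t-1}\}$. Each endpoint is chosen with probability proportional
to its current degree plus $\delta$. The normalizing constants are $S_t+i$ for
$0\le i<m_t$, where
\[
S_t=2M_{t-1}+t\delta\ge t(m_*+\delta),\qquad M_t=m_1+\cdots+m_t .
\]

The snapshot $G_n$ is obtained from $\PA_n$ by permuting the names of the
vertices uniformly at random, and numbering the half-edges at each vertex
uniformly at random. Thus $G_n$ is a pairing of numbered half-edges, and it is
statistically equivalent to the isomorphism class of $\PA_n$. The \emph{history}
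$\pi_n$ assigns to each vertex its position $0,\ldots,n$ in the order of
arrival. We call $u_x=\pi_n(x)/n$ the \emph{birth time} of $x$, and write $d_x$
for its degree.

Given a loopless graph $G$ and an ordering $\pi$, let $d_t$ be the degree of the
vertex in position $t$, and $m_t$ its number of edges to earlier vertices, with
$m_0:=m_1$. Then $\Pb(G_n=G\mid\pi_n=\pi)$ is equal to
\begin{equation}\label{eq:lik}
L_n(G,\pi)=\frac{1}{r_{m_1}m_1!}\prod_{t=0}^n w(d_t,m_t)
\prod_{t=2}^n\prod_{i<m_t}\frac1{S_t+i},\quad
w(d,m)=\frac{r_m\,m!\,\Gamma(d+\delta)}{d!\,\Gamma(m+\delta)},
\end{equation}
understood as zero if some $r_{m_t}$ vanishes. Indeed, the gamma functions
collect the numerators of the attachment probabilities, $m!$ counts the orders in
which a vertex can send its edges, and $1/d!$ comes from the numbering. The
likelihood of the snapshot is $L_n(G)=\sum_\pi L_n(G,\pi)/(n+1)!$.

If $x$ is last in $\pi$, then $L_n(G,\pi)$ is $L_{n-1}(G-x,\pi)$ times a factor
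that depends on $(G,x)$ only. This gives a \emph{Markov property}: given $G_n$
and its last vertex $x$, the earlier history follows the posterior based on
$G_n-x$. Put
\[
\ell_n(G,x)=(n+1)\,\Pb\bigl(\pi_n(x)=n\mid G_n=G\bigr).
\]
This function is invariant under isomorphisms. It is the density of the law
$P_n^*$ of $(G_n,v_n)$ relative to the law $P_n$ of $(G_n,o)$, for a uniform
vertex $o$. By the Markov property,
\begin{equation}\label{eq:chain}
\frac{L_n(G_n,\pi_n)}{L_n(G_n)}=\prod_{t=1}^n\ell_t(\PA_t,v_t),\qquad
I(\pi_n;G_n)=\sum_{t=1}^n\kappa_t,
\end{equation}
where $\kappa_t=\KL(P_t^*\|P_t)$.

\section{The Limiting Tree}\label{sec:tree}

The \emph{random P\'olya point tree} $T$ is a rooted tree in which each vertex
has a birth time $u\in(0,1)$ and an initial degree $m$. The root $o$ has a
uniform birth time, and $m$ has law $r$. At any other vertex, $m$ has law
$mr_m/\mu$ if the vertex is younger than its parent, and
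$(m+\delta)r_m/(\mu+\delta)$ if it is older. Put
\[
q(u,t)=\chi t^{\chi-1}u^{-\chi}\quad(t<u),\qquad
q(u,t)=\theta^{-1}t^{-\chi}\quad(t>u).
\]
A vertex has $m$ older children, or $m-1$ if its parent is older. Their birth
times are independent with density $q(u,\cdot)$ on $(0,u)$. Its younger children
are born at the jumps of a counting process on $(u,1)$ that has intensity
$(k+j)/(\theta t)$ after $j$ jumps. Here $k=m+\delta$, increased by one if the
parent is younger. The jump times $t_1<\cdots<t_j$ have density
\begin{equation}\label{eq:jumps}
\frac{\Gamma(k+j)}{\Gamma(k)}\,u^{k/\theta}\prod_{i\le j}q(u,t_i),
\end{equation}
which shows that this is the gamma mixture of Poisson processes used in
\cite{GHHR}. The children of each vertex are listed in uniformly random order.
The initial degree $m_x$ is the number of older neighbours of $x$, so we keep
only the birth times as marks. We write $D=d_o$.

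We quote Theorem~1.5 of \cite{GHHR}, for their model (D), applied given $m_1$.

\begin{proposition}\label{prop:local}
If $h$ is a bounded function of a marked ball of fixed radius, continuous in the
birth times, then $(n+1)^{-1}\sum_xh(G_n,x)\to\E h(T,o)$ in probability.
\end{proposition}

We need explicit densities. Let $\omega$ be the $\sigma$-finite measure on marked
ordered trees under which the root is born at $u$ according to Lebesgue measure,
its number of children follows counting measure, each child is born according to
$q(u,t)\,dt$, and later generations follow the rules above. For a vertex $x$ and
an edge $xy$ put
\[
W_x=w(d_x,m_x)\,u_x^{(m_x+\delta)/\theta},\qquad
V_{xy}=\lambda^{-1}(u_x\vee u_y)^{-\chi}.
\]
At a vertex with $i$ children, $i'$ of them older, multiply the probability of
$m$ by the factor before the product in \eqref{eq:jumps}, and by $i'!/i!$ for the
random order. The result is $W_o$ at the root, $d_xW_x/\mu$ at a vertex younger
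than its parent, and $d_xW_xu_x^{1/\theta}/(\mu+\delta)$ at an older one. Hence
$T$ has $\omega$-density $W_o$. Moreover, for a child $x$ of $y$ of either kind,
\begin{equation}\label{eq:branch}
q(u_y,u_x)\,du_x\times\bigl(\text{law of the subtree at }x\text{ given }u_x,u_y\bigr)
=V_{xy}\,d_xW_x\,d\omega .
\end{equation}
Writing $x'$ for the parent of $x$, the first $R$ generations and their birth
times therefore have joint density
\begin{equation}\label{eq:bp}
W_o\prod_{0<|x|<R}V_{xx'}\,d_xW_x\prod_{|x|=R}q(u_{x'},u_x).
\end{equation}
For a given shape this can be integrated from the leaves towards the root, which
is the belief propagation algorithm.

Let $X_1,\ldots,X_D$ be the subtrees at the children of $o$, and let $Y_i$ be $T$
with $X_i$ removed. From $\E[D+\delta\mid u_o]=(\mu+\delta)u_o^{-1/\theta}$ we
get $\E D=2\mu$. The two \emph{branches} $(X,Y)$ at a typical edge $xy$ are
defined by $\E f(X,Y)=(2\mu)^{-1}\E\sum_{i\le D}f(X_i,Y_i)$. By \eqref{eq:branch}
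their density relative to $\omega\otimes\omega$ is
\begin{equation}\label{eq:edge}
(2\mu)^{-1}\,V_{xy}\,d_xW_x\,d_yW_y .
\end{equation}
Thus $(X,Y)$ is exchangeable, and the birth time $u_x\vee u_y$ of the edge is
uniform. Given this time and which endpoint is the younger, the branches are
independent and are generated by the rules above.

Let $\rho$ be the law of $T$ without its marks, $\rho_u$ this law given $u_o=u$,
and
\[
\rho^*=\rho_1,\qquad \kappa=\KL(\rho^*\|\rho).
\]
The average degree of $G_n$ tends to $2\mu=\E D$. So the degrees are uniformly
integrable, and Proposition~\ref{prop:local} remains true with weights $d_x$. In
particular, a draw from the \emph{preference distribution}
$(d_x+\delta)/S_{n+1}$ has, given $\PA_n$, a neighbourhood with limit law
$(D+\delta)\rho/\lambda$, and
\begin{equation}\label{eq:F}
S_{n+1}^{-1}\sum_x(d_x+\delta)1_{\{u_x\le u\}}\to u^\chi\quad\text{in probability}.
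\end{equation}
For a fixed value of $m_{n+1}$, the endpoints of the edges of $v_{n+1}$ are
exchangeable. Given the first, the others are within total variation $O(1/n)$ of
independent draws from the preference distribution, and such draws are far apart
with probability tending to one. Since $(d+1)w(d+1,m)=(d+\delta)w(d,m)$, formula
\eqref{eq:branch} shows that $(D+\delta)\rho/\lambda$ is also the law of a subtree
at a child of the root under $\rho^*$. Hence, for every local function $g$,
\begin{equation}\label{eq:new}
\E\bigl[g(\PA_{n+1},v_{n+1})\mid\PA_n\bigr]\to\rho^*g\quad\text{in probability}.
\end{equation}

\begin{lemma}[Self-similarity]\label{lem:self}
Consider the tree rooted at a vertex or at an edge, born at a given time
$u\le c$. Let its \emph{core} be the component of the root among the vertices
born no later than $c$. After division of the birth times by $c$, the core is
distributed as the whole tree with root born at $u/c$. Given the core, the marked
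parts attached to its vertices are independent, and the law of each depends only
on $c$ and on the degree of that vertex in the core.
\end{lemma}

\begin{proof}
The core is generated by stopping the counting processes at time $c$. The density
$q(u,t)\,dt$ for $t<u$ and the intensity $(k+j)\,dt/(\theta t)$ are invariant
under scaling, which gives the first assertion. After time $c$ the counting
processes continue independently from the states $k+j$. For each of the three
kinds of vertex, $k+j$ is its degree in the core plus $\delta$.
\end{proof}

In particular there is a Markov kernel $\Lambda_c$ on unmarked trees with
\begin{equation}\label{eq:kernel}
\rho_c=\rho^*\Lambda_c,\qquad \int_0^c\rho_u\,du=c\,\rho\Lambda_c .
\end{equation}

\section{An Information Inequality on the Tree}\label{sec:ineq}

For $c\in[0,1]$ let a superscript $c$ indicate that every birth time $u$ is
replaced by $u\vee c$. Thus $T^1$ is unmarked and $T^0=T$, and lowering $c$
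reveals the history backwards. Let $\beta_c$ be the law of $X^c$. Let $J_V(c)$ be
the divergence of the law of $(u_o\vee c,D,X_1^c,\ldots,X_D^c)$ from a reference
law, under which $u_o\vee c$ and $D$ keep their marginals, the subtrees have law
$\beta_c$, and all these are independent. Define
\[
J_E(c)=I(X^c;Y^c),\qquad J(c)=J_V(c)-\mu J_E(c).
\]

\begin{lemma}\label{lem:J0}
Both $J_V(c)$ and $J_E(c)$ are finite, and
\[
J(0)=\E\log w(D,m_o)+H(D)+\mu\log(2\mu/\lambda).
\]
\end{lemma}

\begin{proof}
By data processing it suffices to take $c=0$. Let $b=d\beta_0/d\omega$ and
$Z=d_xW_x/b(X)$. By \eqref{eq:branch}, the $\omega$-integral of $V_{xy}d_yW_y$
over the branches $Y$ is $1$ over $\{u_y<u_x\}$, and $1-u_x^{1/\theta}$ over
$\{u_y>u_x\}$. Therefore \eqref{eq:edge} shows that $Z/(2\mu)$ is the conditional
probability, given $X$, of the actual direction of the edge, divided by
$1-u_x^{1/\theta}$ if $x$ is the older endpoint. As $u_x$ is bounded by a uniform
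variable, $\log Z$ is integrable. So is $\log w(D,m_o)$, which is
$\log r_{m_o}+O(\log(D+1))$. Here we use that $m_o$, like $D$, has finite mean
and hence finite entropy. Now \eqref{eq:branch} and \eqref{eq:edge} give
\begin{align*}
J_V(0)&=\E\log W_o+H(D)+2\mu\,\E\log V_{xy}+2\mu\,\E\log Z,\\
J_E(0)&=\E\log V_{xy}-\log(2\mu)+2\,\E\log Z.
\end{align*}
Finally $\E\log W_o=\E\log w(D,m_o)-\mu\chi$ and $\E\log V_{xy}=\chi-\log\lambda$.
\end{proof}

The next lemma is general. It says that if two variables of finite mutual
information are revealed gradually, then dependence between their
\emph{simultaneous} increments is confined to a bounded number of steps.

\begin{lemma}\label{lem:diag}
Let $I(U;V)<\infty$ and $\eps>0$. There is an $N$ with the following property.
Let $U_0,U_1,\ldots$ be functions of $U$, each determining its predecessor, and
let $V_0,V_1,\ldots$ be such functions of $V$. Then the numbers
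$\Delta_k=I(U_k;V_k\mid U_{k-1},V_{k-1})$ satisfy
\[
\sum_{k\ge1}\Delta_k\le\eps+N\sup_k\Delta_k .
\]
\end{lemma}

\begin{proof}
We may assume that the sequences are finite. Let $P$ be the law of $(U,V)$, let
$Q$ be the product of its marginals, and let $L=dP/dQ$. For a set $A$ of indices
and any law $P'$ of $(U,V)$, put $\Delta_A(P')=\sum_{k\in A}\Delta_k(P')$. The
chain rule gives $\Delta_k\le I(U_k;V_k)-I(U_{k-1};V_{k-1})$, whence
\begin{equation}\label{eq:d1}
0\le\Delta_A(P')\le I_{P'}(U;V)\le\KL(P'\|Q).
\end{equation}
Next consider a mixture, with mixing variable $B$. Conditioning on $B$ changes
$\Delta_k$ by at most $I(U_k,V_k;B\mid U_{k-1},V_{k-1})$, and these numbers add
up to at most $H(B)$. So, with $\mathsf h$ the binary entropy,
\begin{equation}\label{eq:d2}
\bigl|\Delta_A\bigl((1-\eta)P'+\eta P''\bigr)-(1-\eta)\Delta_A(P')
-\eta\Delta_A(P'')\bigr|\le\mathsf h(\eta).
\end{equation}

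Approximate $L$ in $L^1(Q)$ by a strictly positive probability density $\tilde L$
that is constant on the cells of a product of two finite partitions. Let
$\tilde P$ be the corresponding law and $\eta=Q(L-\tilde L)^+$. The laws $P$ and
$\tilde P$ have a common component of mass $1-\eta$. Applying \eqref{eq:d2} to
both, and \eqref{eq:d1} to the remaining components, we find
\[
\Delta_A(P)\le\Delta_A(\tilde P)+2\mathsf h(\eta)+\eta\log(1/\eta)
+Q\bigl[(L-\tilde L)^+\log^+L\bigr].
\]
The last term tends to zero with $\eta$, by domination by $L\log^+L$. We can thus
fix $\tilde L$, independently of $A$ and of the sequences, so that
$\Delta_A(P)\le\Delta_A(\tilde P)+\eps/2$.

Write $\tilde L=\langle a(U),b(V)\rangle$ for bounded vector-valued $a,b$, and
let $a_k=Q[a\mid U_k]$ and $b_k=Q[b\mid V_k]$. Under $\tilde P$ the density of
$(U_j,V_k)$ is $L_{j,k}=\langle a_j,b_k\rangle\ge\min\tilde L$. Bounding the
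divergence by the $\chi^2$-distance gives
\[
\Delta_k(\tilde P)\le Q\,\frac{(L_{k,k}L_{k-1,k-1}-L_{k,k-1}L_{k-1,k})^2}
{L_{k,k-1}L_{k-1,k}L_{k-1,k-1}} .
\]
With $\dot a_k=a_k-a_{k-1}$ and $\dot b_k=b_k-b_{k-1}$, the expression inside the
square equals
$L_{k-1,k-1}\langle\dot a_k,\dot b_k\rangle
-\langle\dot a_k,b_{k-1}\rangle\langle a_{k-1},\dot b_k\rangle$.
By independence under $Q$ it follows that
$\Delta_k(\tilde P)\le C\,Q|\dot a_k|^2\,Q|\dot b_k|^2$. Since $a_k$ and $b_k$
are bounded martingales, also $\sum_kQ|\dot a_k|^2\le C$ and
$\sum_kQ|\dot b_k|^2\le C$, where $C$ depends only on $\tilde L$. Let $A$ omit
the $N$ indices with the largest values of $Q|\dot a_k|^2$. Then
$\Delta_A(\tilde P)\le C^3/N$, which is at most $\eps/2$ for large $N$.
\end{proof}

\begin{proposition}\label{prop:key}
$J(0)-J(1)\le\kappa$.
\end{proposition}

\begin{proof}
We may assume that $\kappa<\infty$. For $0<b<c\le1$ define
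\[
C(b,c)=I(u_o\vee b\,;T^c\mid u_o\vee c),\qquad
\Delta(b,c)=I(X^b;Y^b\mid X^c,Y^c).
\]
Pass from $T^c$ to $T^b$ by refining first the mark of the root, and then the
subtrees one at a time. In the chain rule for $J_V(b)-J_V(c)$ the root
contributes $C(b,c)$. The $i$th subtree contributes the expected divergence of
its law, given what has been revealed so far, from $\beta_b(\cdot\mid X_i^c)$. By
convexity this can only increase if we condition on all of $(X_i^c,Y_i^b)$. Given
$D=d\ge i$, the pair $(X_i,Y_i)$ is distributed as $(X,Y)$ given $d_y=d$. Summing
over $i$ therefore gives
\[
J_V(b)-J_V(c)\le C(b,c)+2\mu\,I(X^b;Y^b\mid X^c).
\]
By the chain rule and the symmetry of $(X,Y)$,
\begin{align*}
J_E(b)-J_E(c)&=I(X^b;Y^b\mid X^c)+I(X^c;Y^b\mid Y^c)\\
&=2I(X^b;Y^b\mid X^c)-\Delta(b,c).
\end{align*}
Consequently
\begin{equation}\label{eq:step}
J(b)-J(c)\le C(b,c)+\mu\Delta(b,c).
\end{equation}

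We claim that
\begin{equation}\label{eq:scale}
C(b,c)=c\,C(b/c,1),\qquad\Delta(b,c)=c\,\Delta(b/c,1).
\end{equation}
If the root edge is born after $c$, then $(X^c,Y^c)$ reveals its time and
direction. The branches are then conditionally independent and contribute nothing
to $\Delta(b,c)$. Otherwise, with probability $c$, the pair $(X^c,Y^c)$ consists
of the unmarked core and the censored parts attached to it. By
Lemma~\ref{lem:self}, given the unmarked core, its birth times, the parts
attached on one side and those attached on the other side are independent. The
attached parts thus drop out of the conditional mutual information, and the
rescaled core gives $\Delta(b/c,1)$. The argument for $C$ is the same.

Fix $z\in(0,1)$ and add \eqref{eq:step} over the intervals $(z^k,z^{k-1})$. As
divergences converge along increasing $\sigma$-fields, $J(z^k)\to J(0)$, and so
\begin{equation}\label{eq:sum}
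J(0)-J(1)\le\frac{C(z,1)+\mu\Delta(z,1)}{s},\qquad s=1-z.
\end{equation}
Lemma~\ref{lem:diag} applies to $(X,Y)$, by Lemma~\ref{lem:J0}. With
$U_k=X^{z^k}$ and $V_k=Y^{z^k}$ we have $\Delta_k=z^{k-1}\Delta(z,1)$, so that
$\Delta(z,1)/s\le\eps+N\Delta(z,1)$. Since $N$ does not depend on $z$, this
proves that $\Delta(z,1)/s\to0$ as $z\uparrow1$.

It remains to bound
\[
C(z,1)=\int_z^1\KL(\rho_u\|\rho)\,du+z\,\KL(\rho\Lambda_z\|\rho).
\]
By \eqref{eq:kernel} we have $\rho\ge u\,\rho\Lambda_u$, so data processing gives
\[
\KL(\rho_u\|\rho)\le\KL(\rho^*\Lambda_u\|\rho\Lambda_u)-\log u\le\kappa-\log u .
\]
Let $f$ be the $\rho$-density of $T^1$ given $u_o>z$. Then $sf\le1$, and
$\rho(f\log f)\le\kappa-\log z$ by convexity. Since $\rho\Lambda_z$ has density
$(1-sf)/z$, the $\chi^2$-bound yields
\[
\KL(\rho\Lambda_z\|\rho)\le z^{-2}s^2\rho f^2
\le z^{-2}s\bigl(\sqrt s+\rho[f1_{\{f>s^{-1/2}\}}]\bigr)=o(s).
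\]
Thus $C(z,1)\le(\kappa+o(1))s$. Let $z\uparrow1$ in \eqref{eq:sum}.
\end{proof}

\section{The Information in a Snapshot}\label{sec:info}

For a half-edge $(x,i)$ of $G_n$, let $X_{x,i}$ be the unmarked tree of
non-backtracking walks that start with this half-edge. It is rooted at the
neighbour of $x$, and ordered by the numbering of the half-edges. Let $[X]_R$ be
what is left of an unmarked ordered tree $X$ if we keep $R$ generations and only
the first $R$ children of each vertex. There are finitely many possible values.
The \emph{view} of $x$ is $a_R(x)=([X_{x,1}]_R,\ldots,[X_{x,d_x}]_R)$, and $A_R$
is the list of the views of all vertices.

The \emph{type} of $(x,i)$ is the pair $([X_{x,i}]_R,[X_{y,j}]_R)$, where $(y,j)$
is its partner. It is determined by $a_R(x)$ and $i$, because $X_{y,j}$ is made
of $x$ and its other subtrees. Let $\mathcal M_R$ be the set of all pairings of
the half-edges that join each type $(\sigma,\tau)$ to the type $(\tau,\sigma)$.
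This set is determined by $A_R$ and contains $G_n$. The expected divergence of
the law of $G_n$ given $A_R$ from the uniform law on $\mathcal M_R$ is
\[
K_{n,R}=\E\log|\mathcal M_R|+H(A_R)-H(G_n)\ge0 .
\]
The next lemma is the counting bound of \cite{BC}, in the form that we need.

\begin{lemma}\label{lem:count}
There are numbers $J_R\to J(1)$ such that, for every $R$,
\[
\limsup_{n\to\infty}n^{-1}\bigl(I(\pi_n;G_n)+K_{n,R}\bigr)\le J(0)-J_R .
\]
\end{lemma}

\begin{proof}
The sum in brackets equals $\E\log|\mathcal M_R|+H(A_R)-H(G_n\mid\pi_n)$. We
treat the three terms in turn. If $N_{\sigma\tau}$ half-edges have type
$(\sigma,\tau)$, then
$|\mathcal M_R|=\prod_{\sigma<\tau}N_{\sigma\tau}!\prod_\sigma(N_{\sigma\sigma}-1)!!$.
The frequencies $N_{\sigma\tau}/(2M_n)$ tend in probability to the law of
$([X]_R,[Y]_R)$, and $M_n$ has mean $\mu n$ and variance $O(n)$. By Stirling's
formula,
\[
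\E\log|\mathcal M_R|=\mu n\log(2\mu n)-\mu n-\mu n\,H([X]_R,[Y]_R)+o(n).
\]

All views have the same law $\nu_n$, which tends to the law $\nu$ of the view of
the root of $T$. Let $\xi$ be the law of a view whose length is $d$ with
probability $2^{-d}$, and whose entries are independent and uniform. Then
$H(\nu_n)+\KL(\nu_n\|\xi)$ is a constant times the mean degree, which converges
to $\E D$. By lower semicontinuity of the divergence,
$H(A_R)\le(n+1)H(\nu_n)\le nH(\nu)+o(n)$.

In \eqref{eq:lik}, $\log w(d,m)$ is an integrable function of $m$ plus a function
of $d$ of logarithmic growth. Furthermore $m_t$ is independent of $S_t$, and
$\liminf\E\log(S_t/t)\ge\log\lambda$ by Fatou's lemma. Hence
\[
H(G_n\mid\pi_n)\ge\mu n\log(\lambda n)-\mu n-n\,\E\log w(D,m_o)+o(n).
\]

By Lemma~\ref{lem:J0} these estimates give the inequality, with
\[
J_R=\bigl(H(D)+2\mu H([X]_R)-H(\nu)\bigr)-\mu\,I([X]_R;[Y]_R).
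\]
The bracket and the mutual information are $J_V(1)$ and $J_E(1)$ computed for the
truncated trees. They increase to $J_V(1)$ and $J_E(1)$ as $R\to\infty$.
\end{proof}

\begin{theorem}\label{thm:info}
The constant $\kappa=\KL(\rho^*\|\rho)$ is finite and equals $J(0)-J(1)$.
Furthermore:
\begin{enumerate}
\item[(i)] $I(\pi_n;G_n)/n\to\kappa$, and
$L_n(G_n)=L_n(G_n,\pi_n)\,e^{-\kappa n+o_P(n)}$;
\item[(ii)] for every $\eps>0$ there is a local function $g$ with
$\bigl\|P_n|\ell_n-g|\bigr\|\le\eps$;
\item[(iii)] $\lim_{R\to\infty}\limsup_{n\to\infty}K_{n,R}/n=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
By the variational formula for the divergence, $\kappa$ is the supremum of
$\rho^*\log g$ over the local functions $g$ with $\inf g>0$ and $\rho g=1$. For
such $g$ we have $\kappa_t\ge P_t^*\log g-\log P_tg\to\rho^*\log g$, by
Proposition~\ref{prop:local} and \eqref{eq:new}. So $\liminf\kappa_t\ge\kappa$.
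Now \eqref{eq:chain}, Lemma~\ref{lem:count} and Proposition~\ref{prop:key} give
\[
\kappa\le\liminf\frac{I(\pi_n;G_n)}n\le\limsup\frac{I(\pi_n;G_n)}n
\le J(0)-J(1)\le\kappa .
\]
This proves the first assertion and the first half of (i). Inserting the limit in
Lemma~\ref{lem:count} gives (iii).

Let $0<\eps<1$, choose $g$ as above with $\rho^*\log g>\kappa-\eps$, and put
$Z_t=\log(g/\ell_t)(\PA_t,v_t)$. Then $\E e^{Z_t}\le P_tg\to1$ and
$-\E Z_t=\kappa_t-P_t^*\log g$. Therefore $\|\E\psi(Z_t)\|\le\eps$, for the
nonnegative function $\psi(z)=e^z-1-z$. Since
$|z|\le C(\psi(z)^{1/2}+\psi(z))$ for a universal $C$, we get
$\|\E|Z_t|\|\le2C\sqrt\eps$. By \eqref{eq:new} and the law of large numbers for
bounded martingale differences,
$n^{-1}\sum_{t\le n}\log g(\PA_t,v_t)\to\rho^*\log g$ in probability. As $\eps$
is arbitrary, \eqref{eq:chain} yields the second half of (i). Finally (ii)
follows from
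\[
P_t|\ell_t-g|=2\,\E(1-e^{Z_t})^++P_tg-1\le2\,\E|Z_t|+o(1).\qedhere
\]
\end{proof}

\section{Locality of the Posterior}\label{sec:local}

Theorem~\ref{thm:info}(ii) says that the posterior probability of being the
\emph{newest} vertex is local. We extend this to all birth times by using
vertices of degree $m_*$ as probes. Such a vertex is younger than its neighbours,
and the older they are, the more positions it could have had. This expresses
posterior moments through ratios of marginal likelihoods, in the manner of
Robbins' empirical Bayes formula \cite{Robbins}. Put
\[
\gamma=\frac{2m_*+\delta}\theta-m_*,\qquad
\alpha=\gamma+1+(m_*-1)\chi=\frac{m_*+1+\delta}\theta>0 .
\]

\begin{lemma}\label{lem:insert}
Let $\Xi(G,y,\pi)$ be a bounded function of a graph, a vertex $y$ and an ordering
of $G-y$, which is invariant under isomorphisms and vanishes unless $d_y=m_*$.
Let $U$ be the latest birth time among the neighbours of $v_{n+1}$. For
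$0<\eta<1$,
\begin{multline*}
\frac1n\,\E\sum_y\Xi(G_{n+1},y,\pi_{n+1}^{-y})1_{\{u_y>\eta\}}\\
=\E\Bigl[\Xi(\PA_{n+1},v_{n+1},\pi_n)\int_{\eta\vee U}^1u^\gamma\,du\Bigr]+o(1),
\end{multline*}
where $\pi_{n+1}^{-y}$ is the order of arrival of the vertices other than $y$.
\end{lemma}

\begin{proof}
A vertex $y$ of degree $m_*$ in position $t\ge2$ has only earlier neighbours.
Moving it to the end is a bijection onto the orderings in which $y$ is last and
its neighbours have positions below $t$. The degree and initial degree of every
vertex are unchanged. By \eqref{eq:lik}, the likelihood before the move is the
likelihood after the move times
\[
\Phi_t=\prod_{i<m_*}\frac{S_{n+1}+i}{S_t+i}\;
\prod_{s=t}^n\prod_{i<m_s}\frac{S_s+i}{S_s+i+2m_*+\delta},
\]
where $S_s$ and $m_s$ refer to the ordering of $G-y$. By Kolmogorov's inequality
we change both sides of the assertion by $o(1)$ if we require that this ordering
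satisfy $\max_{s\le n}|M_s-\mu s|\le n^{2/3}$. In that case, uniformly in
$t\ge\eta n$,
\[
\log\Phi_t=-m_*\log\frac tn-(2m_*+\delta)\sum_{s=t}^n\frac{m_s}{\lambda s}+o(1)
=\gamma\log\frac tn+o(1).
\]
Summing over $t$ gives a Riemann sum for the integral.
\end{proof}

Fix a forest on $\{1,\ldots,k\}$ with $j$ components, and a number $B$. A
\emph{placement} is a tuple $\bx=(x_1,\ldots,x_k)$ of distinct vertices of degree
at most $B$, in which adjacent indices give adjacent vertices. There are $O(n^j)$
placements in $G_n$. A \emph{statistic} is a bounded function $F(G,\bx)$,
invariant under isomorphisms, that vanishes unless $G$ has positive likelihood
and $\bx$ is a placement. It may depend on the whole graph. We write
\[
\langle Fh\rangle_n=n^{-j}\,\E\sum_{\bx}F(G_n,\bx)\,h ,
\]
and call $F$ \emph{null} if $\|\langle Fa\rangle_n\|=0$ for every local function
$a(G,\bx)$.

\begin{lemma}\label{lem:null}
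If $F$ is null, then $\|\langle F\,h(u_{x_1},\ldots,u_{x_k})\rangle_n\|=0$ for
every continuous function $h$ on $[0,1]^k$.
\end{lemma}

\begin{proof}
Let $e(x,y)$ be the number of edges between $x$ and $y$, and define
\[
F'(G,\bx,y)=F(G-y,\bx)\,1_{\{d_y=m_*\}}\,
\frac{e(x_1,y)}{d_{x_1}-e(x_1,y)+\delta}.
\]
This is a statistic for the forest with one more vertex, attached to $1$. For any
function $\Psi$ of $\PA_{n+1}$, exchangeability of the edges of $v_{n+1}$ gives
\begin{equation}\label{eq:attach}
\E\bigl[F'(\PA_{n+1},\bx,v_{n+1})\Psi\mid\PA_n\bigr]
=\frac{m_*r_{m_*}}{S_{n+1}}\,F(\PA_n,\bx)\,\E_{x_1}\Psi .
\end{equation}
Here $\E_{x_1}$ conditions on $\PA_n$, on $m_{n+1}=m_*$, and on the first edge
going to $x_1$. Note that $n/S_{n+1}$ is bounded and tends to $1/\lambda$.

\emph{Step 1.} Apply Lemma~\ref{lem:insert} to
$\Xi=n^{1-j}\sum_\bx F'(G,\bx,y)h$. This is bounded, because $x_1$ must be one of
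the at most $m_*$ neighbours of $y$. Omitting $y$ changes the birth times by
$O(1/n)$. By \eqref{eq:attach} and \eqref{eq:F}, the right side of the lemma is
\[
\frac{m_*r_{m_*}}\lambda\Bigl\langle Fh\int_{\eta\vee u_{x_1}}^1
u^{\gamma}u^{(m_*-1)\chi}\,du\Bigr\rangle_n+o(1).
\]
Replacing $\eta$ by zero changes the two sides by $O(\eta)$ and $O(\eta^\alpha)$.
Hence, for $\phi(u)=1-u^\alpha$,
\begin{equation}\label{eq:robbins}
\langle F'h\rangle_{n+1}
=\frac{m_*r_{m_*}}{\lambda\alpha}\,\langle Fh\,\phi(u_{x_1})\rangle_n+o(1).
\end{equation}
This holds for every statistic $F$.

\emph{Step 2.} We show that $F'$ is null. For a local function $a(G,\bx,y)$ put
$\Xi_a(G,y)=n^{1-j}\sum_\bx F'a$, so that
$\langle F'a\rangle_{n+1}=P_{n+1}\Xi_a+o(1)$. Let $\bar a(G,\bx)$ be the mean of
$a$ when a new vertex $y$ is joined to $x_1$ and to the roots of $m_*-1$
independent trees of law $(D+\delta)\rho/\lambda$. This is a local function. By
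Proposition~\ref{prop:local}, placements with very large neighbourhoods
contribute arbitrarily little. For the others, the remaining edges of $v_{n+1}$
land far from $\bx$ with probability tending to one, and $\E_{x_1}a-\bar a\to0$
in probability, uniformly in $\bx$. So \eqref{eq:attach} gives
$P^*_{n+1}\Xi_a=m_*r_{m_*}\lambda^{-1}\langle F\bar a\rangle_n+o(1)$. As $F$ is
null,
\begin{equation}\label{eq:star}
\|P^*_{n+1}\Xi_a\|=0\quad\text{for every local function }a .
\end{equation}

To pass from $P^*$ to $P$, take $g$ from Theorem~\ref{thm:info}(ii), let
$\zeta>0$, and put $a'=a/(g(G,y)\vee\zeta)$. Dropping the index $n+1$, we have
\[
P\Xi_a=P^*\Xi_{a'}+P\bigl[\Xi_{a'}\,(g\vee\zeta-\ell)\bigr].
\]
Here $|\Xi_{a'}|\le C\zeta^{-1}1_{\{d_y=m_*\}}$, with $C$ depending only on $F$
and $a$, and $|g\vee\zeta-\ell|\le|g-\ell|+\zeta1_{\{\ell<\zeta\}}$. By
Lemma~\ref{lem:insert}, with $C_\eta=\int_\eta^1u^\gamma du$,
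\[
P(d_y=m_*,\ \ell<\zeta)\le\eta+C_\eta P^*(\ell<\zeta)+o(1)
\le\eta+C_\eta\zeta+o(1).
\]
Together with \eqref{eq:star} for $a'$, this gives
$\|P_{n+1}\Xi_a\|\le C(\eps/\zeta+\eta+C_\eta\zeta)$. Let $\eps$, $\zeta$ and
$\eta$ tend to zero, in this order.

\emph{Step 3.} The assertion holds for $h=1$. If it holds for a function $h$ and
the null statistic $F'$, then by \eqref{eq:robbins} it holds for
$h\phi(u_{x_1})$ and $F$. Any index can take the role of $1$. By induction on the
degree, for all forests and null statistics at once, the assertion holds for all
monomials in $\phi(u_{x_1}),\ldots,\phi(u_{x_k})$. As $\phi$ is injective, the
Stone--Weierstrass theorem finishes the proof.
\end{proof}

We now come to our main theorem. Let $\bo=(o_1,\ldots,o_j)$ be independent
uniform vertices of $G_n$. Let $h$ be a bounded function of their marked balls of
some radius $R_0$, which for each shape is continuous at Lebesgue almost all
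birth times. Examples are $u_{o_1}$, $1_{\{m_{o_1}=m\}}$ and
$1_{\{u_{o_1}<u_{o_2}\}}$. For $j$ independent copies of $T$, let $\hat h_R$ be
the conditional expectation of $h$ given the unmarked balls of radius
$R\le\infty$. For finite $R\ge R_0$ it is given by \eqref{eq:bp}. We evaluate it
on $G_n$ as well, with the value zero for shapes that do not occur in the trees.

\begin{theorem}\label{thm:local}
For every initial degree distribution of finite variance, every $\delta>-m_*$ and
every such $h$,
\[
\lim_{R\to\infty}\limsup_{n\to\infty}
\E\bigl|\E[h\mid G_n,\bo]-\hat h_R(G_n,\bo)\bigr|^2=0 .
\]
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:local} the marked balls around $\bo$ converge to those
of $j$ independent trees, in which the birth times have a density. By
approximation in $L^2$ we may therefore assume that $h$ is continuous. Let
$f_n=\E[h\mid G_n,\bo]$ and $e_n=\E(h-f_n)^2$, and let $e$ be the mean of
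$(h-\hat h_\infty)^2$ on the trees. By orthogonality,
\[
\E(f_n-\hat h_R)^2=\E(h-\hat h_R)^2-e_n .
\]
The first term on the right tends to $e$ as $n\to\infty$ and then $R\to\infty$.
So it suffices to prove that $\liminf e_n\ge e$.

For fixed $R$ we have $\E[(h-\hat h_R)a]\to0$, uniformly over the functions
$|a|\le1$ of the unmarked $R$-neighbourhood of $\bo$. Indeed, this holds for the
indicator of each shape, and the shapes are tight. Choose $R_n\to\infty$ so
slowly that the uniform convergence persists for $R=R_n$, and that
$\E(h-\hat h_{R_n})^2\to e$. Put $F_n=f_n-\hat h_{R_n}$. Then $\E[F_na]\to0$ for
every local function $a$, and
\[
\E F_n^2=\E[F_nh]-\E[(h-\hat h_{R_n})\hat h_{R_n}]=\E[F_nh]+o(1).
\]
Outside an event of arbitrarily small probability, the $R_0$-balls are disjoint
trees with degrees at most $B$, and so have one of finitely many shapes. For each
shape, let $F(G_n,\bx)$ be $F_n$ divided by the number of automorphisms of the
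shape, if $\bx$ is an isomorphism from the shape onto such balls, and zero
otherwise. This is a null statistic, and $h$ is a continuous function of the
birth times of $\bx$. Lemma~\ref{lem:null} gives $\|\E[F_nh]\|=0$. Hence
$\|\E F_n^2\|=0$, which means that $\|e_n-e\|=0$.

Thus $e_n\to e$ along a set of density one, and we can choose $n'\le n$ with
$n'/n\to1$ and $e_{n'}\to e$. With probability tending to one, the $R_0$-balls
around $\bo$ contain none of the last $n-n'$ vertices. So $h$ differs by $o(1)$
in $L^2$ from its version $h'$ for $\PA_{n'}$. Revealing the positions of these
last vertices can only lower the error in predicting $h$. By the Markov property
of Section~\ref{sec:lik}, the best predictor of $h'$ is then the one based on the
snapshot of $\PA_{n'}$. Hence $e_n\ge e_{n'}-o(1)\to e$.
\end{proof}

\section{Optimal Estimation in Linear Time}\label{sec:bayes}

Consider a decision problem about the vertices $\bo$ with finitely many actions
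$a$, whose losses $h^a$ are as in Theorem~\ref{thm:local}. This covers guessing
which of two vertices came first. After an arbitrarily fine discretization it
also covers estimating a birth time or guessing an initial degree.

\begin{corollary}\label{cor:bayes}
The smallest risk among all rules based on $(G_n,\bo)$ converges to the mean of
$\min_a\hat h^a_\infty$ on the trees. There are rules indexed by integers $R$ and
$B$, which do not use $\delta$ or $r$, whose limiting excess risk tends to zero as
$B\to\infty$ and then $R\to\infty$. Each needs one pass through the network, in
linear time, and after that bounded time per decision.
\end{corollary}

\begin{proof}
The smallest risk is $\E\min_a\E[h^a\mid G_n,\bo]$, so the first assertion
follows from Theorem~\ref{thm:local}. Consider the rule that minimizes
$\hat h^a_R$ if the $R$-balls have at most $B$ edges, and takes a fixed action
otherwise. It has the stated excess risk. It is specified by finitely many
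integrals of the losses against the densities \eqref{eq:bp}. These integrals are
polynomials in $r_{m_*},\ldots,r_B$. Their coefficients are continuous in
$(\delta,\mu)$ by Scheff\'e's theorem, applied to the construction of the tree
with prescribed initial degrees. Hence it suffices to estimate these parameters
consistently.

Half the average degree estimates $\mu$, the minimal degree estimates $m_*$, and
the degree frequencies estimate $p_k=\Pb(D=k)$. Put
$s=(m_*+\delta)/\theta=\mu-(2\mu-m_*)/\theta$. By \eqref{eq:jumps} we have
$\Pb(D=m_*\mid u_o)=r_{m_*}u_o^s$, so that $r_{m_*}=(1+s)p_{m_*}$. Apply
\eqref{eq:robbins} with $F=1_{\{d_{x_1}=m_*\}}$ and $h=1$. It shows that the
number of edges between vertices of degrees $m_*$ and $m_*+1$, divided by $n$,
tends in mean, and by Proposition~\ref{prop:local} also in probability, to
\[
\frac{m_*p_{m_*}^2}{\mu}\cdot\frac{s(1+s)}{1+2s+1/\theta}.
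\]
For fixed $\mu$ and $m_*$ the second factor is strictly increasing in $\theta$.
This gives a consistent estimator of $\theta$, and so of $\delta$. Finally the
$r_k$ are obtained from the recursion
$r_k=p_k+\bigl((k+\delta)p_k-(k-1+\delta)p_{k-1}\bigr)/\theta$ of \cite{DEHH}.
\end{proof}

\section{Rewiring the Snapshot}\label{sec:rewire}

Let $G_n^R$ be obtained by cutting all edges of $G_n$ and drawing a uniform
pairing from $\mathcal M_R$. This is a configuration model with finitely many
types of half-edges. It involves no notion of time, and can be sampled without
knowing $\delta$ or $r$.

\begin{theorem}\label{thm:rewire}
For every $\eps>0$ there is an $R$ such that, for all large $n$, the divergence
of the law of $G_n$ from that of $G_n^R$ is at most $\eps n$, and the two laws can
be coupled so that the graphs differ in at most $\eps n$ edges on average.
\end{theorem}

\begin{proof}
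By convexity the divergence is at most $K_{n,R}$, so the first assertion is
Theorem~\ref{thm:info}(iii). For the second we use the sequential coupling of
Marton \cite{Marton}. Condition on $A_R$, start from a uniform element of
$\mathcal M_R$, and fix its pairs one at a time. We maintain that, given the
fixed pairs, the current pairing is uniform among their completions.

At each step take the first half-edge that is not yet fixed. Choose its final
partner from the conditional law under $G_n$ given the fixed pairs, maximally
coupled with its current partner. If the two candidates differ, interchange them
in the current pairing. They have the same type, so the interchange is a
bijection between the two sets of completions, and uniformity is preserved. It
alters two edges.

After $M_n$ steps the pairing has the law of $G_n$. By Pinsker's inequality, the
probability of an interchange is at most the root of half the conditional
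divergence of that step. By the chain rule these divergences have total
expectation $K_{n,R}$. The Cauchy--Schwarz inequality now bounds the expected
number of altered edges by $(2\mu nK_{n,R})^{1/2}$. Apply
Theorem~\ref{thm:info}(iii) once more.
\end{proof}

In particular, consider any graph parameter that changes by a bounded amount when
an edge is added or removed, such as the maximum cut or the independence number.
Its mean under preferential attachment is within an arbitrarily small multiple of
$n$ of its mean under this static model, if $R$ is large.

\end{document}
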